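# Single-Head Transformers of Constant Size are Powerful Graph Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim et al. (2022) proved that a standard Transformer on $k$-tuples of nodes approximates any $T$-layer invariant graph network ($k$-IGN). Their construction uses $\mathrm{bell}(2k)$ attention heads per layer and a width that grows with the number $n$ of nodes. Later work reached $k$ heads for the task of simulating the $k$-WL test. We show that **one head** suffices for the full $k$-IGN guarantee, with $T+1$ layers, the same number of tokens, two-dimensional node identifiers, and a width independent of $n$. For piecewise linear activations, two further layers make every weight independent of both $n$ and the accuracy. We also show that a single Transformer layer needs exactly $\sum_{r=0}^k\binom kr k^r\,\mathrm{bell}(k-r)-1=\Theta(k^k)$ heads, in the worst case, to simulate an equivariant linear layer.

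## 1 Introduction

A Transformer [1] can process a graph without any change to its architecture, provided that the tokens reveal which nodes they contain. The Tokenized Graph Transformer (TokenGT) of Kim et al. [2] does this with orthonormal node identifiers. Their main theorem says that $T$ Transformer layers on $n^k$ tokens approximate any $T$-layer $k$-IGN [3]. The model thus inherits the power of the $k$-dimensional Weisfeiler–Leman test ($k$-WL) [4].

This guarantee is expensive. It uses one head for each equivariant basis tensor, that is, 15, 203 and 4140 heads for $k=2,3,4$. It also needs identifiers of dimension at least $n$, so no fixed model covers all graph sizes. Müller and Morris [5] and Zhou et al. [6] lowered the head count to $2k$ and $k$, respectively, by simulating color refinement in place of IGNs on real features. One can always reach a single head by running the heads in sequence [7], but this multiplies the depth by their number.

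We show that a single head costs only **one additional layer in total**, whatever $k$ and $T$ are. The idea is to pair up the nodes. This divides the tokens into sets of at least $2^k$ members, which we turn into copies of each other. Each copy then takes over the work of a different head.

| Result | Target ($T$ layers or rounds) | Heads | Layers | Node identifiers |
|---|---|---|---|---|
| Kim et al. [2] | $k$-IGN | $\mathrm{bell}(2k)$ | $T$ | dimension $\ge n$ |
| Müller and Morris [5] | $\delta$-$k$-WL | $2k$ | $T$, plus input MLP | spectral |
| Zhou et al. [6] | $k$-WL | $k$ | $T$, plus input MLP | integer index |
| Theorem 3(a) | $k$-IGN | **1** | $T+1$ | dimension 2 |
| Theorem 3(b) | $k$-IGN, all sizes and accuracies at once | **1** | $T+3$ | dimension 4 |

Our first layer uses no attention. Under the convention of [5, 6], Theorem 3(a) therefore has depth exactly $T$.

We also determine the best possible constant in the one-layer theorem of [2]. For $k=2,3,4$, the optimal numbers of heads are 9, 76 and 798, and this many heads give zero error with finite weights.

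## 2 Tokenized Graph Transformer with Paired Identifiers

The input is a tensor $\mathbf X\in[-1,1]^{n^k\times d}$ with $n\ge2$. Any other bounded range reduces to this one by rescaling. As in [2], each tuple $\mathbf i=(i_1,\dots,i_k)\in[n]^k$ becomes a token
$$\mathbf X^{in}_{\mathbf i}=[\mathbf X_{\mathbf i},\mathbf P_{i_1},\dots,\mathbf P_{i_k}].$$
In [2], the node identifiers $\mathbf P_v$ are orthonormal, and a trainable *type identifier* records which entries of $\mathbf i$ coincide. We need type identifiers only in Theorem 1.

**Node Identifiers** Split the nodes into $m=\lfloor n/2\rfloor$ groups. All groups are pairs, except for one triple when $n$ is odd. Label the pairs $1,2,\dots$ and give the triple the label $0$. Let $g(v)$ be the label of the group of $v$. Number the members of each group from 1, and call this number the *role* $r(v)\in\{1,2,3\}$.

For a scale $\lambda\ge1$, put $p_v=1+\lambda g(v)$. The *paired identifiers* are
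$$\mathbf P_v=\begin{cases}(p_v,\ p_v^2)&r(v)=1,\\ (p_v,\,-p_v^2)&r(v)=2,\\ (-p_v,\,-p_v^2)&r(v)=3.\end{cases}\tag{1}$$
They carry no information about the graph. Our results hold for every choice of groups, labels and roles.

**Main Transformer** We use the architecture analyzed in [2], which omits layer normalization. A linear projection maps the tokens to the hidden dimension, called the *width*. Each layer applies $\mathbf H\mapsto\mathbf H+\mathrm{MSA}(\mathbf H)$ and then $\mathbf H\mapsto\mathbf H+\mathrm{MLP}(\mathbf H)$, where
$$\mathrm{MSA}(\mathbf H)_{\mathbf i}=\sum_{h=1}^H\sum_{\mathbf j}\boldsymbol\alpha^h_{\mathbf i\mathbf j}\mathbf H_{\mathbf j}w_h^Vw_h^O.$$
Here $\boldsymbol\alpha^h$ is the unmasked row-wise softmax of scaled dot products of affine queries and keys. The MLP is a tokenwise ReLU network with finitely many layers. Tensor outputs are read by a linear projection. Scalar outputs are read by sum-pooling followed by an MLP.

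## 3 Theoretical Analysis

### 3.1 Preliminary: Invariant Graph Networks and Templates

For a tuple $\mathbf z$, let $\mathrm{eq}(\mathbf z)$ be the partition of its positions into classes of equal entries.

**Definition 1** ([3]; see also [2]). *An equivariant linear layer and an invariant linear layer have the forms*
$$L(\mathbf X)_{\mathbf i}=\sum_{\mathbf j}\mathbf X_{\mathbf j}w_{\mathrm{eq}(\mathbf i,\mathbf j)}+b_{\mathrm{eq}(\mathbf i)}\in\mathbb R^d,\qquad L_{k\to0}(\mathbf X)=\sum_{\mathbf i}\mathbf X_{\mathbf i}w_{\mathrm{eq}(\mathbf i)}+b\in\mathbb R.$$
*A $T$-layer $k$-IGN is a map $F=\rho\circ L_{k\to0}\circ L^{(T)}\circ\sigma\circ\dots\circ\sigma\circ L^{(1)}$, where $\sigma$ is a continuous entrywise activation and $\rho$ is an MLP with continuous activations.*

We pad all layers to a common number $d$ of channels. The weights are indexed by partitions, so they define $F$ for every $n$. *Piecewise linear* will mean continuous with finitely many pieces.

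**Definition 2.** *A template $\nu=(\gamma,\varphi)$ consists of a partition $\gamma$ of $[k]$ and an injective partial map $\varphi$ from the blocks of $\gamma$ to $[k]$. Let $J_\nu(\mathbf i)$ be the set of tuples $\mathbf j$ that are constant on each block of $\gamma$ and equal $i_{\varphi(\beta)}$ on each block $\beta\in\operatorname{dom}\varphi$. The template sum is*
$$Y_\nu(\mathbf i)=\sum_{\mathbf j\in J_\nu(\mathbf i)}\mathbf X_{\mathbf j}.$$

We write $A_\nu$ for the image of $\varphi$ and $h_k$ for the number of templates.

### 3.2 Can One Head Compute Several Overlapping Sums?

Take $k=2$ and $n$ even. The token $(a,b)$ needs, among other things, the sum of row $a$ and the sum of column $b$. A head that attends to both mixes them together. Writing row and column contributions in separate channels does not help, because every token belongs to a row and to a column and must write to both channels.

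Now pair the nodes. A row group and a column group meet in four tokens. Suppose that each of these already knows the features of all four. We let the roles of a *key* decide which queries attend to it.

| Roles of the key | Queries that attend to it | What it contributes |
|---|---|---|
| $(1,2)$ | same row group | partial row sums |
| $(2,1)$ | same column group | partial column sums |
| $(2,2)$ | all | a partial global sum |
| $(1,1)$ | same row and column groups | the features themselves |

Each key now has only one task, so the four kinds of keys can use disjoint channels. A single softmax delivers all the sums. The four tokens also receive the same result, so they remain copies of each other for the next layer. This is why the cost of making copies is paid only once.

For general $k$, the role vectors in $\{1,2\}^k$ correspond to the subsets of $[k]$. The copy for a subset $A$ serves all templates with $A_\nu=A$.

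### 3.3 Single-Head Transformers are Powerful Graph Learners

The proofs are in Appendix A.1. We begin by expressing equivariant layers through templates.

**Lemma 1.** *For every equivariant linear layer $L$, there are matrices $W_{\nu,\gamma}$, independent of $n$, such that*
$$L(\mathbf X)_{\mathbf i}=\sum_\nu Y_\nu(\mathbf i)W_{\nu,\mathrm{eq}(\mathbf i)}+b_{\mathrm{eq}(\mathbf i)}.\tag{2}$$
*Moreover, $h_k=\sum_{r=0}^k\binom krk^r\,\mathrm{bell}(k-r)$ and $k^k<h_k<6k^k$.*

The number of templates governs what a single Transformer layer can do.

**Theorem 1.**

*(a) Fix $n$, an identifier dimension $d_p\ge n$, and an equivariant linear layer $L$. One Transformer layer with $h_k-1$ heads and one-hot type identifiers computes $L(\mathbf X)$ exactly, for all $\mathbf X$ and all orthonormal node identifiers.*

*(b) Let $n\ge2k$ and $d\ge(h_k-1)^2$. There is an $L$ with weights in $\{0,1\}$ such that every one-layer Transformer with fewer than $h_k-1$ heads has sup-norm error at least 1 on some $\mathbf X$. This holds for any width, any MLP, and any fixed node and type identifiers.*

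With two more layers, one head is enough, even for a whole stack of equivariant layers.

**Theorem 2.** *Let $\Phi=\sigma_T\circ L^{(T)}\circ\dots\circ\sigma_1\circ L^{(1)}$, where $T\ge0$ and the $\sigma_t$ are piecewise linear. There are a constant $c$ and a single-head Transformer $\mathcal T$, with $T+2$ layers and width at most $16(3k)^kd$, such that for all $n\ge2$, all $\lambda\ge1$, all paired identifiers of scale $\lambda$, and all $\mathbf X$,*
$$\big\|Z^T\,\mathcal T(\mathbf X^{in})-\Phi(\mathbf X)\big\|_\infty\le c\,n^{k(T+1)}e^{-\lambda^2},\qquad Z=(\lceil n/2\rceil+1)^k.$$

The factor $Z$ comes from softmax normalization. For fixed $n$, the readout can absorb it. Alternatively, one more attention layer removes it for all $n$. These two options give our main result.

**Theorem 3.** *Let $F$ be a $T$-layer $k$-IGN. Both statements below concern single-head Transformers of width at most $16(3k)^kd$, followed by sum-pooling and an MLP.*

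*(a) For every $n\ge2$ and $\epsilon>0$, there are a scale $\lambda$ and such a Transformer with $T+1$ layers whose output is within $\epsilon$ of $F(\mathbf X)$, for all $\mathbf X$ and all paired identifiers of scale $\lambda$.*

*(b) Suppose that all activations of $F$ are piecewise linear. Then there is **one** such Transformer, with $T+3$ layers, that has the following property. For every $n\ge2$ and $\epsilon\in(0,1)$, there are $n$ identifiers in $\mathbb R^4$, with norms polynomial in $n/\epsilon$, for which the output is within $\epsilon$ of $F(\mathbf X)$. This holds for all $\mathbf X$ and every assignment of these identifiers to the nodes.*

The identifiers in (b) have to grow, by an argument of Rosenbluth et al. [8]. With bounded identifiers, a fixed Transformer has bounded output tokens, so sum-pooling and a ReLU MLP return $O(n^k)$. But an IGN with $T=1$ can return $n^{2k}$ on the all-ones tensor.

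One head also suffices with the identifiers of [2].

**Corollary 1.** *Theorem 3(a) remains true for any fixed family of orthonormal identifiers, assigned to the nodes in any order.*

*If the orthonormal identifiers are instead drawn from a given distribution, then for every $\delta>0$, one head, $T+2$ layers and $2n+k$ additional channels suffice. With probability at least $1-\delta$, the error is at most $\epsilon$ for all $\mathbf X$. For a finitely supported distribution, one may take $\delta=0$.*

This covers orthogonal random features. It also covers full Laplacian eigenbases of the simple $n$-node graphs, with one basis chosen per graph and arbitrary sign flips.

Finally, let the features encode the isomorphism types of tuples. Two graphs separated by $k$-WL are then separated by some $k$-IGN [4, Theorem 1]. Applying Theorem 3(a) with $\epsilon$ less than half the gap between its two outputs gives the following.

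**Corollary 2.** *Let $k\ge2$. Any two $n$-node graphs separated by $k$-WL are separated by a single-head Transformer, whichever assignments of the paired identifiers are used for the two graphs.*

## 4 Related Work

**Transformers for Graphs** Our setting, and the use of input-independent attention to imitate equivariant layers, come from Kim et al. [2]. Zhou et al. [6] already replaced orthonormal identifiers by integer indices. They approximate a $k$-WL iteration with $k$ heads and width $O(k)$, which is a smaller width than ours. Müller and Morris [5] use one head for 1-WL and $2k$ heads for $\delta$-$k$-WL. The latter test is stronger than $k$-WL, and their simulation relies on encodings that reveal adjacency. We do not simulate that test. Back de Luca and Fountoulakis [9] execute graph algorithms with a number of parameters independent of $n$, using modified heads that interact with the graph.

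**The Number of Attention Heads** Cordonnier et al. [10] express a $K\times K$ convolution with $K^2$ heads. Li et al. [11] show by a rank argument that this is optimal, and that 9 heads suffice on large enough patches. Theorem 1(b) adapts their rank argument to allow content-dependent attention and an arbitrary MLP. Our groups resemble patches, but we keep all their tokens and use them as copies. Rajaraman et al. [12] study one-layer head complexity for Boolean functions. Sanford et al. [13] route many messages through attention to simulate parallel protocols, with polynomial width and a constant-factor increase in depth. Single-head universality [14] relies on MLPs that grow with the accuracy and the input length.

**Tools** Lemma 1 is a form of the diagram basis of the partition algebra; see Godfrey et al. [15]. Squared-distance attention scores appear in [10], and length-dependent scaling of scores appears in [16]. The ReLU constructions for comparison and selection are standard; see [7].

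## 5 Conclusion

One attention head and one extra layer suffice to approximate every $k$-IGN, at a width independent of the graph size. For piecewise linear networks, a single finite Transformer works for all sizes and accuracies. A Transformer confined to one layer needs exactly $h_k-1$ heads in the worst case.

Several limitations remain. The results concern representation with all $n^k$ tokens, and do not address training or sparse tokenizations. Our width is $k^{(1+o(1))k}d$, compared with $kn+k^{(2+o(1))k}d$ in [2], but it can be larger when $k$ and $n$ are small. Unlike Theorem 1(a), Corollary 1 does not cover all orthonormal identifiers with one set of weights. We also leave open the optimal head count at depth two for models whose size is independent of $n$ and $\epsilon$.

## References

[1] A. Vaswani et al. Attention is all you need. NeurIPS, 2017.

[2] J. Kim, T. D. Nguyen, S. Min, S. Cho, M. Lee, H. Lee, S. Hong. Pure Transformers are powerful graph learners. NeurIPS, 2022. arXiv:2207.02505.

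[3] H. Maron, H. Ben-Hamu, N. Shamir, Y. Lipman. Invariant and equivariant graph networks. ICLR, 2019.

[4] H. Maron, H. Ben-Hamu, H. Serviansky, Y. Lipman. Provably powerful graph networks. NeurIPS, 2019.

[5] L. Müller, C. Morris. Aligning Transformers with Weisfeiler–Leman. ICML, 2024. arXiv:2406.03148.

[6] C. Zhou, R. Yu, Y. Wang. On the theoretical expressive power and the design space of higher-order graph Transformers. AISTATS, 2024. arXiv:2404.03380.

[7] A. Yang et al. The Transformer cookbook. arXiv:2510.00368, 2025.

[8] E. Rosenbluth, J. Tönshoff, M. Ritzert, B. Kisin, M. Grohe. Distinguished in uniform: Self-attention vs. virtual nodes. ICLR, 2024. arXiv:2405.11951.

[9] A. Back de Luca, K. Fountoulakis. Simulation of graph algorithms with looped Transformers. arXiv:2402.01107, 2024.

[10] J.-B. Cordonnier, A. Loukas, M. Jaggi. On the relationship between self-attention and convolutional layers. ICLR, 2020.

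[11] S. Li, X. Chen, D. He, C.-J. Hsieh. Can Vision Transformers perform convolution? arXiv:2111.01353, 2021.

[12] R. Rajaraman, R. Sundaram, A. Tesfaye. The head complexity of Boolean functions in single-layer attention. arXiv:2609.04046, 2026.

[13] C. Sanford et al. Understanding Transformer reasoning capabilities via graph algorithms. arXiv:2405.18512, 2024.

[14] T. Kajitsuka, I. Sato. Are Transformers with one layer self-attention using low-rank weight matrices universal approximators? ICLR, 2024.

[15] C. Godfrey, M. Rawson, D. Brown, H. Kvinge. Fast computation of permutation equivariant layers with the partition algebra. Preprint, 2023.

[16] D. Chiang, P. Cholak. Overcoming a theoretical limitation of self-attention. ACL, 2022.

[17] M. Leshno, V. Lin, A. Pinkus, S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. Neural Networks, 1993.

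## A Appendix

### A.1 Proofs

#### A.1.1 Extended Preliminary

All norms are sup norms, and $x_+=\max(x,0)$.

**ReLU networks** These networks are Lipschitz. They compute affine maps, absolute values, minima and maxima exactly, and hence can sort a list of fixed length. Since $x=x_+-(-x)_+$, an MLP can cancel its residual connection. A feedforward sublayer can therefore replace a token by any ReLU-network function of that token.

Let $(f_\theta)$ be finitely many ReLU networks, all bounded by $M$ on some domain. Let $e$ be the one-hot vector of an index $\theta_0$. On that domain,
$$f_{\theta_0}(z)=\sum_\theta\Big[\big(f_\theta(z)-M(1-e_\theta)\big)_+-\big(-f_\theta(z)-M(1-e_\theta)\big)_+\Big].\tag{3}$$
Thus one ReLU network can select among the $f_\theta$ exactly.

**Profiles** Write $g(\mathbf i)$ and $r(\mathbf i)$ for the tuples of labels and roles. The *profile* $\theta(\mathbf i)$ records:

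- the roles $r(\mathbf i)$;
- the outcome ($<$, $=$ or $>$) of every comparison between two labels in $g(\mathbf i)$;
- whether the smallest of these labels is $0$.

Profiles range over a set that is independent of $n$ and has at most $3^k\cdot k^k\cdot2$ elements. The profile determines $\mathrm{eq}(\mathbf i)$, since a node is determined by its label and role.

A fixed ReLU network computes the one-hot profile from the paired identifiers. To see this, let $\mathbf P_v=(x,y)$ and $\mathrm{clip}(z)=\min(1,z_+)$. As $p_v\ge1$ and $\lambda\ge1$, Eq. (1) gives
$$p_v=|x|,\qquad p_v^2=|y|,\qquad \mathbb 1_{r(v)=1}=\mathrm{clip}(y),\qquad\mathbb 1_{r(v)=3}=\mathrm{clip}(-x),$$
$$\mathbb 1_{g(v)>0}=\mathrm{clip}(p_v-1),\qquad\mathbb 1_{g(v)>g(v')}=\mathrm{clip}(p_v-p_{v'}).$$
The indicator of a profile is a minimum of such bits and their complements. We will also use
$$\mathbb 1_{r(v)=1}\,p_v=\min(|x|,y_+),\qquad\mathbb 1_{r(v)=1}\,p_v^2=y_+.$$

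**Two attention patterns** Define
$$\mathcal C(\mathbf i)=\{\mathbf j: g(\mathbf j)\text{ is a rearrangement of }g(\mathbf i)\},$$
$$\mathcal N(\mathbf i)=\{\mathbf j: g(j_a)=g(i_a)\text{ whenever }r(j_a)=1\}.$$
Both sets contain $\mathbf i$. For a tuple in $\mathcal N(\mathbf i)$, the entry $j_a$ is either one of the $n-m$ nodes whose role is not 1, or the node of role 1 in the group of $i_a$. Hence
$$|\mathcal N(\mathbf i)|=(n-m+1)^k=Z\le n^k.$$

**Lemma 2.** *Let $D\ge d$ and $\mathcal K_1,\dots,\mathcal K_Q\in\{\mathcal C,\mathcal N\}$. For each profile $\theta$ and each $0\le t\le Q$, let $f^t_\theta$ be a ReLU network with values in $\mathbb R^D$. Define*
$$V^0_{\mathbf i}=f^0_{\theta(\mathbf i)}(\mathbf X_{\mathbf i}),\qquad V^t_{\mathbf i}=f^t_{\theta(\mathbf i)}\Big(\frac1{|\mathcal K_t(\mathbf i)|}\sum_{\mathbf j\in\mathcal K_t(\mathbf i)}V^{t-1}_{\mathbf j}\Big).$$
*There are a constant $c$ and a single-head Transformer, with $Q+1$ layers and width $2D+9k+1$, whose output $\widetilde V$ satisfies*
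$$\|\widetilde V\|\le c,\qquad \|\widetilde V-V^Q\|\le c\,n^ke^{-\lambda^2}.$$
*Neither $c$ nor the Transformer depends on $n$, $\lambda$, the choice of paired identifiers, or $\mathbf X$.*

*Proof.* Each token has a value register and a buffer, both in $\mathbb R^D$. Its other $9k+1$ channels hold the following quantities, for $a\in[k]$:

- the identifiers $\mathbf P_{i_a}$ and the constant 1;
- $p_{i_a}$ and $p_{i_a}^2$;
- the $a$-th smallest entry $p_{(a)}(\mathbf i)$ of $(p_{i_1},\dots,p_{i_k})$, and its square;
- $\mathbb 1_{r(i_a)=1}(1,p_{i_a},p_{i_a}^2)$.

The input projection places $\mathbf X_{\mathbf i}$ in the value register and leaves the buffer at zero. The first layer has zero attention output. Its MLP computes the listed channels by the formulas above, obtaining the squares of the sorted entries by sorting the squares. It also writes $V^0_{\mathbf i}$ using Eq. (3). The listed channels never change afterwards.

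For the patterns $\mathcal C$ and $\mathcal N$, use the respective logits
$$-\sum_a\big(p_{(a)}(\mathbf i)-p_{(a)}(\mathbf j)\big)^2,\qquad-\sum_a\mathbb 1_{r(j_a)=1}\,(p_{i_a}-p_{j_a})^2.$$
Since $-(p-p')^2=\langle(-p^2,2p,-1),(1,p',p'^2)\rangle$, each logit is a dot product of a query and a key that are linear in the listed channels.

The logit is $0$ on the intended set and at most $-\lambda^2$ outside it. Attention is therefore constant on the intended set, and its total weight outside is at most $\eta=n^ke^{-\lambda^2}$. In layer $t+1$, the head uses the logit for $\mathcal K_t$ and writes its average of the value registers into the buffer. The MLP applies $f^t_{\theta(\mathbf i)}$ to the buffer using Eq. (3), overwrites the value register, and clears the buffer.

It remains to justify Eq. (3) and bound the error. Let $B_0$ bound all $f^0_\theta$ on $[-1,1]^d$, and let $B_t$ bound all $f^t_\theta$ on $[-B_{t-1},B_{t-1}]^D$. Attention takes convex combinations. By induction, both the computed and the ideal values at step $t$ are bounded by $B_t$, so $M=B_t$ is valid in Eq. (3).

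Let $\Lambda_t$ be a common Lipschitz constant of the $f^t_\theta$. The errors satisfy
$$e_0=0,\qquad e_t\le\Lambda_t(e_{t-1}+2B_{t-1}\eta).$$
Thus $e_Q\le c\eta$, with $c$ depending only on the networks $f^t_\theta$. ∎

#### A.1.2 Proof of Lemma 1 (Section 3.3)

For a partition $\omega$ of the $2k$ positions of $(\mathbf i,\mathbf j)$, let $\Delta^\omega(\mathbf i,\mathbf j)$ indicate that this tuple is constant on every block of $\omega$. Then
$$\Delta^\omega(\mathbf i,\mathbf j)=\sum_{\mu\text{ equal to or coarser than }\omega}\mathbb 1_{\mathrm{eq}(\mathbf i,\mathbf j)=\mu}.$$
This system is triangular with unit diagonal. Each indicator on the right is therefore a linear combination of the $\Delta^\omega$, with coefficients independent of $n$.

Fix $\omega$. Let $\gamma$ and $\gamma'$ be its restrictions to the positions of $\mathbf j$ and $\mathbf i$, respectively. If the block of $\omega$ containing $\beta\in\gamma$ includes a position of $\mathbf i$, let $\varphi(\beta)$ be the least such position. Then $\nu=(\gamma,\varphi)$ is a template, and
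$$\Delta^\omega(\mathbf i,\mathbf j)=\mathbb 1_{\mathbf i\text{ is constant on the blocks of }\gamma'}\cdot\mathbb 1_{\mathbf j\in J_\nu(\mathbf i)}.$$
The first factor depends only on $\mathrm{eq}(\mathbf i)$. Substituting into Definition 1 gives Eq. (2).

To count templates, choose the $r$ positions covered by $\operatorname{dom}\varphi$. On these positions, a template is the same as a function to $[k]$, whose nonempty fibers are the blocks. On the other positions it is an arbitrary partition. This gives the formula for $h_k$.

The terms $r=k$ and $r=0$ show that $h_k>k^k$. Putting $t=k-r$ and using $\binom kt\le k^t/t!$, we get
$$h_k\le k^k\sum_{t\ge0}\frac{\mathrm{bell}(t)}{t!}=e^{e-1}k^k<6k^k.\qquad∎$$

#### A.1.3 Proof of Theorem 1 (Section 3.3)

**Part (a).** The identity template has singleton blocks and $\varphi(\{a\})=a$ for all $a$. Its sum is $\mathbf X_{\mathbf i}$, which the residual connection provides. We assign one head to each other template $\nu=(\gamma,\varphi)$.

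Let $\chi_\gamma(\mathbf j)$ indicate that $\mathbf j$ is constant on the blocks of $\gamma$. This is a linear function of the one-hot type identifier. The head uses the values $\mathbf X_{\mathbf j}$, writes to $d$ channels of its own, and has the logits
$$(\ln2)\Big(\chi_\gamma(\mathbf j)+\sum_{\beta\in\operatorname{dom}\varphi}\langle\mathbf P_{i_{\varphi(\beta)}},\mathbf P_{j_{\min\beta}}\rangle\Big).$$
By orthonormality, the exponential of the logit is
$$\big(1+\chi_\gamma(\mathbf j)\big)\prod_{\beta\in\operatorname{dom}\varphi}\big(1+\mathbb 1_{j_{\min\beta}=i_{\varphi(\beta)}}\big).$$

Expand this product. Each term selects a subset $S\subseteq\operatorname{dom}\varphi$ and is the indicator of $J_{\nu'}(\mathbf i)$ for a template $\nu'$:

- If the term contains $\chi_\gamma$, then $\nu'=(\gamma,\varphi|_S)$.
- Otherwise, $\nu'$ has singleton blocks and maps $\{\min\beta\}$ to $\varphi(\beta)$ for $\beta\in S$.

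Define $\mathrm{rk}(\nu)=|\operatorname{dom}\varphi|+k-|\gamma|$. The template $\nu$ occurs in the expansion, and every other template that occurs has smaller rank. Also, $|J_{\nu'}(\mathbf i)|=n^{k-\mathrm{rk}(\nu')}$, so the softmax denominator does not depend on $\mathbf i$.

The head therefore returns a fixed positive multiple of $Y_\nu(\mathbf i)$, plus a fixed combination of template sums of smaller rank. By induction on rank, every $Y_\nu(\mathbf i)$ is a fixed linear combination of $\mathbf X_{\mathbf i}$ and the head outputs. The MLP now evaluates Eq. (2) exactly, selecting the affine map for $\mathrm{eq}(\mathbf i)$ by Eq. (3).

**Part (b).** Put $q=h_k-1$ and $\mathbf i=(1,\dots,k)$. For each non-identity template, form a tuple as follows. Give each block $\beta\in\operatorname{dom}\varphi$ the value $\varphi(\beta)$, and give the other blocks distinct values in $\{k+1,\dots,2k\}$. This yields tuples $\mathbf j^1,\dots,\mathbf j^q\ne\mathbf i$ with distinct patterns $\mu_l=\mathrm{eq}(\mathbf i,\mathbf j^l)$.

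Divide the first $q^2$ output channels into $q$ chunks of length $q$. Let $w_{\mu_l}$ copy the first $q$ input channels to chunk $l$. Set all other weights and all biases to zero. This defines $L$.

Consider a layer with $H<q$ heads, on inputs with $\mathbf X_{\mathbf i}=0$. The queries at $\mathbf i$ are then fixed. The logit of head $h$ from $\mathbf i$ to $\mathbf j$ therefore has the form $c_{h,\mathbf j}+\langle a_h,\mathbf X_{\mathbf j}\rangle$, with $c_{h,\mathbf j}$ and $a_h$ fixed.

Since $H<q$, there is a vector $z$ with $\|z\|=1$ that is supported on the first $q$ channels and is orthogonal to every $a_h$. For $t\in[-1,1]^q$, set $\mathbf X_{\mathbf j^l}=t_lz$ and set all other features to zero. The attention weights of the query $\mathbf i$ do not depend on $t$. Using $H<q$ again, choose $t$ with $\|t\|=1$ and
$$\sum_{l=1}^q\boldsymbol\alpha^h_{\mathbf i\mathbf j^l}\,t_l=0\qquad\text{for all }h.$$

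After attention, token $\mathbf i$ is the same on the inputs $\mathbf X$ and $-\mathbf X$, so its final output is also the same. But $L(\pm\mathbf X)_{\mathbf i}$ are opposite vectors of norm 1. The error is at least 1 on one of the two inputs. ∎

#### A.1.4 Proof of Theorem 2 (Section 3.3)

We apply Lemma 2 with $D=6(3k)^kd$ and $Q=T+1$. The first pattern is $\mathcal C$, and all later patterns are $\mathcal N$. Let $\mathbf X^{(t)}$ be the tensor after $t$ layers of $\Phi$, so that $\mathbf X^{(0)}=\mathbf X$.

**States** Let $\mathbf u$ be a $k$-tuple of group labels, let $\pi\in S_k$, and let $\mathbf r\in[3]^k$. Write $\langle\mathbf u,\pi,\mathbf r\rangle$ for the tuple whose $a$-th node has label $u_{\pi(a)}$ and role $r_a$. This tuple *exists* exactly when $r_a=3$ implies $u_{\pi(a)}=0$ for every $a$. Define
$$S^{(t)}(\mathbf u)=\big(\mathbf X^{(t)}_{\langle\mathbf u,\pi,\mathbf r\rangle}\big)_{\pi,\mathbf r},$$
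with zero entries for tuples that do not exist.

For $\mathbf u=g(\mathbf i)$, the existing tuples form the set $\mathcal C(\mathbf i)$. The profile of $\mathbf i$ determines which tuples exist, and it determines their profiles.

We will arrange that, for $0\le t\le T$, the network $f^{t+1}_{\theta(\mathbf i)}$ first computes the *state*
$$\big(s,\ s\,S^{(t)}(g(\mathbf i))\big),\qquad s=Z^{-t}.\tag{4}$$
If $t<T$, it then encodes this state as described in Step 2.

**Step 1: making copies.** Let $f^0_\theta$ place $\mathbf X_{\mathbf i}$ in a slot of $d$ channels reserved for $\theta$, and put zero elsewhere. This needs at most $2(3k)^kd\le D$ channels.

Distinct members of $\mathcal C(\mathbf i)$ have distinct profiles. Indeed, they share a multiset of labels, and this multiset together with the comparisons determines the label tuple. The roles then determine the nodes.

Consequently, the mean over $\mathcal C(\mathbf i)$ contains each $\mathbf X_{\mathbf j}/|\mathcal C(\mathbf i)|$ in a separate slot. Both the positions of these slots and their number $|\mathcal C(\mathbf i)|$ are determined by $\theta(\mathbf i)$. An affine map depending only on $\theta(\mathbf i)$ thus produces the state (4) for $t=0$.

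**Step 2: encoding.** Suppose that the state at time $t$ is available. Template sums now refer to $\mathbf X^{(t)}$.

For each template $\nu=(\gamma,\varphi)$, fix a permutation $\pi_\nu$ with $\pi_\nu(\min\beta)=\varphi(\beta)$ for all $\beta\in\operatorname{dom}\varphi$. Such a permutation exists because $\varphi$ is injective.

For $\mathbf r'\in[3]^{A_\nu}$, let $M_{\nu,\mathbf r'}(\mathbf u)$ be the sum of $\mathbf X^{(t)}_{\langle\mathbf u,\pi_\nu,\mathbf r\rangle}$ over all $\mathbf r\in[3]^k$ such that:

- $\langle\mathbf u,\pi_\nu,\mathbf r\rangle$ exists and is constant on the blocks of $\gamma$;
- $r_{\min\beta}=r'_{\varphi(\beta)}$ for all $\beta\in\operatorname{dom}\varphi$.

This is a linear function of $S^{(t)}(\mathbf u)$. Its coefficients are determined by the profile of any token with labels $\mathbf u$.

We claim that, for every tuple $\mathbf i'$ and with $A=A_\nu$,
$$Y_\nu(\mathbf i')=\sum_{\mathbf u:\ \mathbf u|_A=g(\mathbf i')|_A}M_{\nu,\,r(\mathbf i')|_A}(\mathbf u).\tag{5}$$
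Every $\mathbf j\in[n]^k$ equals $\langle\mathbf u,\pi_\nu,\mathbf r\rangle$ for exactly one pair $(\mathbf u,\mathbf r)$. By the choice of $\pi_\nu$, the condition $j_{\min\beta}=i'_{\varphi(\beta)}$ is equivalent to
$$u_{\varphi(\beta)}=g(i'_{\varphi(\beta)})\quad\text{and}\quad r_{\min\beta}=r(i'_{\varphi(\beta)}).$$
Hence the right side of Eq. (5) counts each member of $J_\nu(\mathbf i')$ once, and counts no other tuple.

Reserve a slot of $d$ channels for each pair $(\nu,\mathbf r')$, and one further *scale channel*. By Lemma 1, this takes at most $3^kh_kd+1\le D$ channels. Call $\mathbf j$ an *$A$-copy* if its roles are 1 on $A$ and 2 outside $A$. The encoding is as follows:

- An $A$-copy $\mathbf j$ writes $sM_{\nu,\mathbf r'}(g(\mathbf j))$ in each slot $(\nu,\mathbf r')$ with $A_\nu=A$.
- A $[k]$-copy also writes $s$ in the scale channel.
- All other entries are zero. In particular, a token containing a node of role 3 writes only zeros.

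For each profile, this encoding is a fixed linear map of the state (4).

**Step 3: averaging.** For every label tuple $\mathbf u$ and every $A\subseteq[k]$, there is exactly one $A$-copy with labels $\mathbf u$. It lies in $\mathcal N(\mathbf i)$ if and only if $\mathbf u|_A=g(\mathbf i)|_A$.

Put $s'=s/Z$, and take the mean of the encodings over $\mathcal N(\mathbf i)$. Its scale channel equals $s'$, since $\mathcal N(\mathbf i)$ contains exactly one $[k]$-copy. By Eq. (5), for every $\nu$ and every $\mathbf i'$ with $g(\mathbf i')=g(\mathbf i)$, its slot $(\nu,r(\mathbf i')|_{A_\nu})$ equals $s'Y_\nu(\mathbf i')$.

**Step 4: updating.** Let $\mathbf u=g(\mathbf i)$, and consider an existing tuple $\mathbf i''=\langle\mathbf u,\pi,\mathbf r\rangle$. Put $\mathbf i'=\langle\mathbf u,\mathrm{id},\mathbf r\circ\pi^{-1}\rangle$. Then $g(\mathbf i')=\mathbf u$ and $i''_a=i'_{\pi(a)}$, so
$$Y_{(\gamma,\varphi)}(\mathbf i'')=Y_{(\gamma,\pi\circ\varphi)}(\mathbf i').$$
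Step 3 therefore supplies $s'Y_\nu(\mathbf i'')$ for every template $\nu$. The profile of $\mathbf i$ determines $\mathrm{eq}(\mathbf i'')$. By Eq. (2), a linear map depending only on that profile computes
$$y=s'L^{(t+1)}(\mathbf X^{(t)})_{\mathbf i''},$$
where the bias term is taken from the scale channel.

Write the activation as a finite sum $\sigma_{t+1}(x)=a_0+a_1x+\sum_lc_l(x-\tau_l)_+$. Since $s'>0$, entrywise we have
$$s'\sigma_{t+1}(y/s')=a_0s'+a_1y+\sum_lc_l(y-\tau_ls')_+.$$
The left side is $s'\mathbf X^{(t+1)}_{\mathbf i''}$. The right side is a fixed ReLU network in $(y,s')$. Applying it for every existing tuple, and writing zero for the others, gives the state (4) at time $t+1$.

**Conclusion.** At time $T$, token $\mathbf i$ outputs the entry of its state indexed by $(\mathrm{id},r(\mathbf i))$. This entry is $Z^{-T}\Phi(\mathbf X)_{\mathbf i}$.

None of the networks $f^t_\theta$ depends on $n$ or $\lambda$. Lemma 2 gives a single-head Transformer with $T+2$ layers and error at most $cn^ke^{-\lambda^2}$. Multiplying by $Z^T\le n^{kT}$ proves the stated bound. The width is
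$$12(3k)^kd+9k+1\le16(3k)^kd-2.\qquad∎$$

#### A.1.5 Proof of Theorem 3 (Section 3.3)

In the preceding proof, the last network $f^Q_{\theta(\mathbf i)}$ may also multiply its output by a matrix depending on $\mathrm{eq}(\mathbf i)$, because the profile determines this pattern. We use this in both parts.

**Part (a).** Fix $n$. The input ranges over a compact set, and hence so do all intermediate tensors. By uniform continuity, replacing $\sigma$ by a sufficiently close piecewise linear function on a sufficiently large interval changes $F$ by at most $\epsilon/2$. This affects the size of the Transformer's MLPs, but not its width.

The map $L_{k\to0}\circ L^{(T)}$ is affine and permutation invariant. Its coefficients are therefore constant on orbits of tuples, and it has the form $\mathbf U\mapsto\sum_{\mathbf i}\mathbf U_{\mathbf i}w'_{\mathrm{eq}(\mathbf i)}+b'$.

Apply Theorem 2 to the first $T-1$ layers of $F$ and their activations, and multiply the output by $w'_{\mathrm{eq}(\mathbf i)}$. This takes $T+1$ Transformer layers. After sum-pooling, apply the MLP $z\mapsto\rho(Z^{T-1}z+b')$. As $\lambda\to\infty$, the argument of $\rho$ converges to the correct value, uniformly over $\mathbf X$ and the choice of paired identifiers. For large enough $\lambda$, the additional error is at most $\epsilon/2$.

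**Part (b).** Apply the construction of Theorem 2 to all $T$ layers, with $\sigma_T$ the identity, and multiply by the weights of $L_{k\to0}$. By Lemma 2, after $T+2$ layers each token holds a scalar $y_{\mathbf i}$ with
$$|y_{\mathbf i}|\le c,\qquad\big|y_{\mathbf i}-Z^{-T}\Phi(\mathbf X)_{\mathbf i}w_{\mathrm{eq}(\mathbf i)}\big|\le cn^ke^{-\lambda^2}.$$
We use one more layer to multiply by $Z^T$.

Let $\xi_v=1,-1,0$ for $r(v)=1,2,3$, respectively. Put $G=nZ^T/(2m)\le\frac32n^{kT}$. For a parameter $\kappa\ge1$, append the two coordinates $(\xi_v/\kappa,\ \kappa G\xi_v)$ to $\mathbf P_v$. Each token carries the appended coordinates of its first node, unchanged, in two extra channels. The width remains at most $16(3k)^kd$.

The last head has query $y_{\mathbf i}$, key $\xi_{j_1}/\kappa$ and value $\kappa G\xi_{j_1}$. It writes to the empty buffer, and the MLP of this layer is zero. These weights do not depend on $n$, $\lambda$ or $\kappa$. The output of the head is
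$$\kappa G\,\psi'(y_{\mathbf i}/\kappa),\qquad\text{where }\psi(t)=\ln\sum_ve^{t\xi_v}.$$

We have $\psi'(0)=0$ and $\psi''(0)=2m/n$. Also $|\psi'''|\le8$, since $\psi'''(t)$ is the third central moment of a random variable in $[-1,1]$. Taylor's theorem gives
$$\big|\kappa G\psi'(y_{\mathbf i}/\kappa)-Z^Ty_{\mathbf i}\big|\le4Gc^2/\kappa.$$

Sum these outputs over the $n^k$ tokens and apply $z\mapsto\rho(z+b)$. As $\rho$ is Lipschitz, the total error is at most
$$c'\big(n^{k(T+2)}e^{-\lambda^2}+n^{k(T+1)}/\kappa\big),$$
where $c'$ depends only on $F$. This is at most $\epsilon$ for suitable $\lambda=O(\sqrt{\log(n/\epsilon)})$ and $\kappa=O(n^{k(T+1)}/\epsilon)$. All identifier entries are then polynomially bounded in $n/\epsilon$. Reassigning the identifiers only changes the choice of groups, labels and roles, which was arbitrary. ∎

#### A.1.6 Proof of Corollary 1 (Section 3.3)

Let $\mathbf P'\in\mathbb R^{n\times2}$ list the paired identifiers of Theorem 3(a). If $\mathbf P$ is fixed and has orthonormal rows, then $\mathbf P_v(\mathbf P^\top\mathbf P')=\mathbf P'_v$. The input projection can apply this linear map, which proves the first claim.

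Now let $\mathbf P$ be random. For each $\mathbf P$, the numbers $t_v=\langle a,\mathbf P_v\rangle\in[-1,1]$ are distinct for almost every $a$ in the Euclidean unit ball. By Fubini's theorem, some fixed $a$ makes them distinct almost surely. Hence there is an $\eta>0$ such that, with probability at least $1-\delta$, they are pairwise at least $\eta$ apart. For finite support, $\eta$ can be chosen so that this always holds.

Let $\mathbf m(t)=\big(\frac1n\sum_vt_v^q\big)_{q=1}^n$. For $l\in[n]$, let $K_l$ be the set of pairs $(\mathbf m(t),t_v)$, where $t\in[-1,1]^n$ is $\eta$-separated and $t_v$ is its $l$-th smallest entry. These sets are compact. They are pairwise disjoint, because the first $n$ power sums determine a multiset of $n$ numbers. Thus their closed $\eta'$-neighborhoods are disjoint for some $\eta'>0$.

ReLU networks are dense in the continuous functions on a compact set [17]. On the union of these neighborhoods, approximate the indicator of each one to within $1/3$, and apply $x\mapsto\mathrm{clip}(3x-1)$ to make it exact. A linear combination of these indicators is a ReLU network that equals $\mathbf P'_l$ on the $l$-th neighborhood.

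The Transformer now proceeds as follows.

1. The input projection retains $\mathbf X_{\mathbf i}$ and $t_{i_1},\dots,t_{i_k}$.
2. The first layer has zero attention output. Its MLP approximates $(t_{i_1}^q)_{q=1}^n$ to within $\eta'$.
3. The second layer attends uniformly to all tokens, and so obtains $\mathbf m(t)$ to within $\eta'$. Its MLP applies the network above to each $t_{i_a}$. This gives every node the paired identifier indexed by its rank, exactly and consistently across tokens.
4. The same MLP then does the work of the first layer in Theorem 3(a), which uses no attention. The other $T$ layers are unchanged.

This uses $T+2$ layers and at most $2n+k$ additional channels. The separation event does not involve $\mathbf X$, so on this event the error bound holds for all $\mathbf X$ at once. ∎
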